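# Maximizing Activity in Random-Field Ising Networks via Self-Avoiding Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy influence maximization is guaranteed to work for an Ising network with non-negative biases, and for a threshold cascade with suitable random thresholds. Here, we ask whether random biases of both signs also produce diminishing returns when the network is in equilibrium. At zero temperature they do. If each bias has a non-decreasing density on the range over which its neighbors can sway the node, then the expected activity of the ground state is submodular. This is an equilibrium counterpart of the Mossel–Roch theorem, and it gives a $1-1/e$ guarantee in the discrete setting. A similar condition gives a $1/2$ guarantee for every local maximum in the continuous setting. For the uniform biases used in viral marketing, we find the exact distribution of the ground state on every network, and show that its expected activity equals the linear threshold spread. At every positive temperature the submodularity theorem fails, although the total activity stays within an explicit factor of a linear threshold spread.

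## Introduction

Collective behavior in networks is commonly described in one of two ways. In a cascade model, activity spreads irreversibly from a few seeds (Kempe, Kleinberg, and Tardos 2003). In an equilibrium model such as the Ising model, nodes keep responding to one another until the system forgets its initial state. In either case, one would like to spend a limited budget of influence so as to make the network as active as possible.

Lynn and Lee (2018) showed that the equilibrium objective is submodular when all interactions and biases are non-negative. Their discrete experiments, however, draw the biases uniformly from $[-1/2,1/2]$, where that theorem does not apply. Theorems about cascades do not apply either, even at zero temperature. The Glauber update rule does become the linear threshold (LT) rule as the noise vanishes, but the equilibrium concentrates on the ground state, which need not be the fixed point that a cascade reaches. For example, two nodes with coupling $1/2$ and biases $1/10$ are both active in the ground state, yet a cascade never activates either.

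We therefore ask: *does averaging over random biases create diminishing returns in equilibrium, as it does for cascades?*

At zero temperature we answer yes, in both the continuous and discrete settings (Theorems 4 and 5). The main tool is an exact expansion of the marginal gain over self-avoiding paths, each term of which decreases as influence is added.

For uniform biases we prove more. The ground state is distributed as a random coloring of the live-edge graph of the LT model (Theorem 6). The two influence maximization problems therefore have identical objectives, and equilibrium and hysteretic avalanches have identical statistics over a range of fields. Finally, we examine how much of this survives thermal noise (Theorems 8 and 9).

### Related Work

Ising influence maximization was formulated by Lynn and Lee (2016). Its known submodularity (Lynn and Lee 2018; Bresler, Koehler, and Moitra 2019) rests on the GHS inequality (Griffiths, Hurst, and Sherman 1970), and so requires non-negative biases. Chen and Mossel (2024) allow arbitrary biases, but their algorithm needs bounded degree, high temperature, and a constant budget.

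For cascades, Kempe et al. (2003) introduced the live-edge graph and proved submodularity for uniform thresholds. Mossel and Roch (2010) extended this to all monotone submodular activation functions, which covers concave threshold distributions. Both proofs follow the cascade through time, and do not apply to a global optimum. To our knowledge, no such theorem was known for ground states.

Ground states of the random-field Ising model have been analyzed exactly on complete graphs and trees (Dobrin, Meinke, and Duxbury 2002). Liu and Dahmen (2009) found numerically that equilibrium and hysteretic avalanches share critical behavior. Our identities hold on every graph, but they require strong uniform disorder and do not address the lattice critical point.

## Ising Influence Maximization with Random Biases

Consider $n$ nodes with activities $\sigma_i=\pm1$ and symmetric interactions $J_{ij}\ge0$, with $J_{ii}=0$. We write $d_i=\sum_jJ_{ij}$ and assume $d_i>0$. At temperature $T$, the probability of $\sigma$ is proportional to $e^{U(\sigma)/T}$, where

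$$U(\sigma)=\sum_{i<j}J_{ij}\sigma_i\sigma_j+\sum_ib_i\sigma_i .$$

Thermal averages are denoted $\langle\cdot\rangle$. At $T=0$ the system occupies the *ground state* $\sigma^*(b)$ that maximizes $U$. It is unique for almost every $b$ and can be computed by a minimum cut. By the FKG inequality (Fortuin, Kasteleyn, and Ginibre 1971), each $\langle\sigma_i\rangle$ is non-decreasing in $b$, and the same follows for $\sigma^*$.

The biases $b_i$ are independent with densities $\rho_i$, and $\mathbb E$ denotes expectation. As in the cascade literature, influence is chosen before the biases are drawn.

### Problem Statement

Let $g(\sigma)$ be a payoff that is monotone and submodular in the set of active nodes. The main example is the total activity $\sum_i\sigma_i$. We extend $g$ multilinearly to $[-1,1]^n$, so that each derivative $\partial_og$ is non-negative and is non-increasing in every coordinate.

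**Problem 1.** Given $J$, the densities $\rho_i$, and a budget $H$:

- *Continuous setting.* Maximize $M(h)=\mathbb E\langle g\rangle$ under the biases $b+h$, over $h\ge0$ with $|h|_p\le H$, where $p\ge1$.
- *Discrete setting.* Maximize $\mathcal M(V)=\mathbb E\langle g\rangle$ with the nodes of $V$ held active, over seed sets with $|V|\le H$.

## The Path Expansion

Since the ground state is discontinuous in $b$, we first smooth it. The construction adapts the link between minimum cuts and total variation denoising (Chambolle 2005).

Fix $0<\epsilon<1/n$ and let $\kappa=1-n\epsilon$. Let $\phi$ be smooth, odd, and non-decreasing, with $\phi(x)=1$ for $x\ge\epsilon$. For $u\in\mathbb R^n$, define

$$K_i(u)=d_iu_i+\kappa\sum_jJ_{ij}\,\phi(u_i-u_j).$$

The map $K$ is the gradient of a strongly convex function. Its Jacobian $L$ is $\mathrm{diag}(d_i)$ plus the graph Laplacian with weights $c_{ij}=\kappa J_{ij}\phi'(u_i-u_j)\ge0$.

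Thus, for any set of nodes $R$, with $u$ fixed outside $R$, the map $u_R\mapsto K_R(u)$ is a diffeomorphism of $\mathbb R^R$. Its Jacobian is the principal submatrix $L_R$. This matrix is positive definite with non-positive off-diagonal entries, so $L_R^{-1}$ has non-negative entries and the inverse map preserves order.

Let $u(b)=K^{-1}(b)$, and define the smoothed activities $s_i(b)=\phi(u_i(b))$.

**Lemma 2.** If the ground state at $b$ is unique, then $s(b)=\sigma^*(b)$ for all sufficiently small $\epsilon$.

*Proof.* One of the intervals $(m\epsilon,(m+1)\epsilon)$, for $m=1,\dots,n+1$, contains no $u_i$. Let $t$ be its midpoint and set $\hat\sigma_i=\operatorname{sign}(u_i-t)$. Since $b=K(u)$, every $\sigma$ satisfies

$$\begin{aligned}
&\sum_i(b_i-td_i)\sigma_i-\kappa\sum_{i<j}J_{ij}|\sigma_i-\sigma_j|\\
&\quad=\sum_id_i(u_i-t)\sigma_i+\kappa\sum_{i<j}J_{ij}\big[\phi(u_i-u_j)(\sigma_i-\sigma_j)-|\sigma_i-\sigma_j|\big].
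\end{aligned}$$

Values of $u$ on opposite sides of $t$ differ by at least $\epsilon$, so $\hat\sigma$ maximizes every term on the right. Because $\sigma_i\sigma_j=1-|\sigma_i-\sigma_j|$, it is a ground state for the interactions $\kappa J$ and biases $b_i-td_i$. These parameters tend to $J$ and $b$, so $\hat\sigma=\sigma^*(b)$ for small $\epsilon$.

Hence $\sigma_i^*=1$ implies $u_i>\epsilon$ and $s_i=1$. Applying this to $-b$ handles the inactive nodes. $\square$

A *path* $\gamma$ is a sequence of distinct nodes. It has $|\gamma|$ edges and weight $w_\gamma=\prod_{ij\in\gamma}2J_{ij}$. A single node is a path of weight one.

To each path we attach a random vector $u^\gamma$. Its value at the first node and its increments along the path are independent, each with density $\phi'/2$, and are independent of $b$. On the set $R$ of remaining nodes, $u^\gamma$ solves $K_R(u^\gamma)=b_R$. For $i\in\gamma$, we write $B_i=K_i(u^\gamma)$. Informally, $B_i$ is the bias that leaves the whole path on the verge of flipping.

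**Lemma 3 (Path expansion).** Let $b'$ be obtained from $b$ by replacing $b_a$ with $b_a'\ge b_a$, a function of $b_a$. Put $k(x)=\Pr(b_a\le x<b_a')$. Then

$$\mathbb E\big[g(s(b'))-g(s(b))\big]=2\sum_o\sum_{\gamma:\,o\to a}\kappa^{|\gamma|}w_\gamma\;\mathbb E\Big[\partial_og\big(\phi(u^\gamma)\big)\,k(B_a)\prod_{i\in\gamma\setminus a}\rho_i(B_i)\Big].\tag{1}$$

Moreover, $|B_i|<d_i$ almost surely. With the values of $u^\gamma$ on the path fixed, raising $b_R$ can only lower $\partial_og(\phi(u^\gamma))$ and each $B_i$.

*Proof.* Integrating the derivative in $b_a$ shows that the left side of (1) equals

$$\sum_o\int\partial_og(\phi(u))\,\phi'(u_o)\,(L^{-1})_{oa}\,k(b_a)\prod_{i\ne a}\rho_i(b_i)\,db,\qquad u=u(b).$$

All integrands are non-negative. In the spirit of Parisi and Sourlas (1979), we change variables from $b$ to $u$, so that $db=\det L\,du$. We then use the cofactor identity

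$$\det L\cdot(L^{-1})_{oa}=\sum_{\gamma:\,o\to a}\Big(\prod_{ij\in\gamma}c_{ij}\Big)\det L_R ,$$

with the empty determinant equal to one. This identity follows from the Leibniz formula by grouping permutations according to the cycle through the deleted entry. The sign of that cycle cancels the signs of the entries $-c_{ij}$.

In the term for $\gamma$, fix $u$ on the path and change variables from $u_R$ back to $b_R$. This absorbs $\det L_R$, and the densities $\rho_i$ for $i\in R$ give the expectation over $b_R$. The factor $\phi'(u_o)\prod c_{ij}$ is $2\kappa^{|\gamma|}w_\gamma$ times the density of $u^\gamma$ on the path. This proves (1).

On the path we have $|u_i^\gamma|<n\epsilon$, so $|B_i|<d_in\epsilon+\kappa d_i=d_i$. Finally, raising $b_R$ raises $u_R^\gamma$. Both $\partial_og(\phi(u))$ and $K_i(u)$, for $i\in\gamma$, are non-increasing in $u_R$. $\square$

## The Continuous Setting

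We first use the expansion to show that influence has diminishing returns, which limits how poor a local maximum can be.

### Conditions for Approximate Optimality

**Theorem 4.** Let $T=0$, and suppose each $\rho_i$ is non-decreasing on $(-\infty,d_i)$. Then for all vectors $0\le h\le h'$ and $x\ge0$,

$$M(h+x)-M(h)\;\ge\;M(h'+x)-M(h')\;\ge\;0.\tag{2}$$

Consequently, if $h^*$ solves the continuous problem, then every local maximum $h$ satisfies

$$M(h)-M(0)\ge\tfrac12\,[M(h^*)-M(0)].$$

*Proof.* By adding one coordinate at a time, it suffices to prove (2) for $x=\delta e_a$. Apply Lemma 3 to the biases $b+h$. The factors in (1) become

$$\partial_og(\phi(u^\gamma)),\qquad\int_0^\delta\rho_a(B_a-h_a-z)\,dz,\qquad\rho_i(B_i-h_i).$$

Every density is evaluated below the corresponding $d_i$, at a point that can only decrease as $h$ grows. So each factor is non-negative and non-increasing in $h$. Letting $\epsilon\to0$ gives (2), by Lemma 2 and bounded convergence.

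The second claim follows by a standard argument (Hassani, Soltanolkotabi, and Karbasi 2017). Put $G=M-M(0)$, $x=(h^*-h)_+$, $y=(h-h^*)_+$, and $t=1/m$ for a large integer $m$. By (2),

$$\begin{aligned}
G(h-ty+tx)-G(h-ty)&\ge t\,[G(h+x)-G(h)]\ge t\,[G(h^*)-G(h)],\\
G(h)-G(h-ty)&\le t\,[G(h)-G(h-y)]\le t\,G(h).
\end{aligned}$$

The point $h-ty+tx=h+t(h^*-h)$ is feasible and close to $h$. Subtracting the second line from the first therefore gives $0\ge t\,[G(h^*)-2G(h)]$. $\square$

We note that the hypothesis holds for $b_i\sim\mathcal U[-1/2,1/2]$ with $d_i\le1/2$, whatever the size of the budget.

## Discrete Setting

We now turn to the choice of seeds. We prove submodularity, solve the uniform case exactly, and then restore the thermal noise.

### Theoretical Guarantee

**Theorem 5.** Let $T=0$, and suppose each $\rho_i$ is non-decreasing on $(-d_i,d_i)$. Then $\mathcal M(V)$ is monotone and submodular.

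*Proof.* A node whose bias exceeds $d_i$ is active in the ground state. Seeding $i$ is therefore equivalent to raising $b_i$ to $d_i+|b_i|$, whose density vanishes on $(-d_i,d_i)$.

Make this replacement for all $i\in V$, and use (1) to express the smoothed gain from seeding a node $a\notin V$. Paths that meet $V$ contribute nothing. On $(-d_a,d_a)$ we have $k(x)=\Pr(b_a\le x)$, which is non-decreasing.

Now enlarge $V$, still excluding $a$. The terms for paths through the new seeds drop to zero. For every other path, $b_R$ rises, so each non-negative factor in its term can only fall. The gain is thus non-negative and non-increasing in $V$. Letting $\epsilon\to0$ completes the proof. $\square$

It follows that the greedy algorithm attains a fraction $1-1/e$ of the optimal gain $\mathcal M(V)-\mathcal M(\emptyset)$ (Nemhauser, Wolsey, and Fisher 1978). For the total activity, each value can be estimated to within $\eta$, with high probability, from $\mathrm{poly}(n,1/\eta)$ minimum cuts. This costs at most $2H\eta$ in the guarantee.

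The hypothesis says that $F_i(x)=\Pr(b_i+x>0)$ is concave on $(-d_i,d_i)$. It allows biases that are negative with probability close to one.

We point out that concavity cannot be dropped at even one node. If $F_i$ is not concave, choose $x$ and $\eta>0$ with $|x|+2\eta<d_i$ and $F_i(x-2\eta)+F_i(x+2\eta)>2F_i(x)$. Make $i$ the center of a star with couplings $\eta$, $\eta$, $(d_i-2\eta+x)/2$, and $(d_i-2\eta-x)/2$, and give the leaves biases below $-d_i$. Once the third leaf is seeded, the first two violate submodularity of the total activity.

### Equivalence of the Linear Threshold and Ising Objectives

Suppose that $b_i\sim\mathcal U[-\Delta_i,\Delta_i]$ with $\Delta_i\ge d_i$. The choice $\Delta_i=1/2$ is that of Lynn and Lee (2018). Call an influence $h$, of either sign, *admissible* if $|h_i|\le\Delta_i-d_i$ for all $i$.

In the *live-edge graph*, each node $i$ independently points to at most one neighbor, choosing $j$ with probability $J_{ij}/\Delta_i$. A node that points to no one is a *root*. Every connected component contains either one root or one directed cycle, possibly of length two. We define a coloring $\tau(h)$ as follows:

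- Each root $i$ draws an independent mark $z_i\sim\mathcal U[-(\Delta_i-d_i),\Delta_i-d_i]$, and its component takes the sign of $z_i+h_i$.
- Each component with a cycle takes an independent fair sign, which does not depend on $h$.

**Theorem 6.** For any admissible $h^1\le\dots\le h^r$, the sequences

$$\big(\sigma^*(b+h^1),\dots,\sigma^*(b+h^r)\big)\qquad\text{and}\qquad\big(\tau(h^1),\dots,\tau(h^r)\big)$$

have the same distribution. The same holds with a seed set $V$, if the seeds are made roots that are always active.

The proof is in Appendix A. Thus the ground state can be sampled in linear time without solving any optimization problem. For example, with no influence applied, $\mathbb E[\sigma_i^*\sigma_j^*]$ is the probability that $i$ and $j$ lie in the same component.

Let $S(V)$ be the expected spread in the LT model with weights $J_{ij}/\Delta_i$ and thresholds uniform on $[0,1]$. We also consider the *hysteretic dynamics*. This starts with all nodes inactive and, at stage $t$, repeatedly activates every node with $b_i+h_i^t+\sum_jJ_{ij}\sigma_j>0$.

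**Corollary 7.** (i) At $T=0$, the expected total activity satisfies $\mathcal M(V)=S(V)$ for every $V$. (ii) For admissible $h^1\le\dots\le h^r$, the sets of nodes newly activated at stages $2,\dots,r$ have the same joint distribution in the ground state as in the hysteretic dynamics.

*Proof.* (i) In $\tau(0)$, a component rooted at a seed is active, and every other component has mean zero. So $\mathcal M(V)$ is the expected number of nodes whose pointers lead to $V$. This number is $S(V)$, by the live-edge representation of Kempe et al. (2003).

(ii) We follow their argument. For a given active set $A$, node $i$ meets the activation condition at stage $t$ with probability

$$\frac{\Delta_i-d_i+h_i^t+2\sum_{j\in A}J_{ij}}{2\Delta_i}.$$

This is also the probability that $i$ points into $A$ or is a root with $z_i+h_i^t>0$. In both models, these events increase with $A$ and $t$ and are independent across nodes. Every history of activations therefore has the same probability in both.

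The hysteretic states are thus distributed as the $\tau(h^t)$ with all cyclic components set inactive. Cyclic components never switch in either process, so Theorem 6 gives the claim. $\square$

As an illustration, take $J_{ij}=1/(2n)$ for $i\ne j$ and $\Delta_i=1/2$. The live-edge graph is a uniform random mapping, whose relative component sizes converge to the Poisson–Dirichlet law with parameter $1/2$ (Aldous 1985). The fraction of active nodes therefore converges in distribution to $\mathrm{Beta}(1/4,1/4)$.

This agrees with an independent calculation. After sorting the biases, the number of active nodes maximizes a partial sum of centered uniform order statistics, which approximates an integrated Brownian bridge. Majumdar, Rosso, and Zoia (2010) obtained the same Beta law for the location of the maximum of that process.

### Positive Temperature

Let $b_i\sim\mathcal U[-1/2,1/2]$ and $d=\max_id_i\le1/2$. Write $S_\lambda(V)$ for the LT spread with weights $2\lambda J_{ij}$. By the live-edge representation,

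$$S_\lambda(V)=\sum_\gamma\lambda^{|\gamma|}w_\gamma,\tag{3}$$

where the sum is over paths that meet $V$ exactly at their last node. Define

$$\lambda_+=\tanh\frac1{2T},\qquad\lambda_-=\frac12\Big(\tanh\frac{1+2d}{2T}+\tanh\frac{1-2d}{2T}\Big).$$

**Theorem 8.** For $T>0$, the expected total activity satisfies

$$\frac{1-2d\lambda_+}{1-2d\lambda_-}\,S_{\lambda_+}(V)\;\le\;S_{\lambda_-}(V)\;\le\;\mathcal M(V)\;\le\;S_{\lambda_+}(V).$$

*Proof.* Freeze some nodes outside $V$ at fixed values in $[-1,1]$. Let $\langle\cdot\rangle^\pm$ denote averages with $V$ held at $\pm1$, and put $D_o=\frac12\mathbb E[\langle\sigma_o\rangle^+-\langle\sigma_o\rangle^-]$. We claim that $D_o$ lies between the sums (3) for $\lambda_-$ and $\lambda_+$, restricted to paths that start at $o$ and avoid the frozen nodes.

The claim is immediate if $o$ is frozen or lies in $V$. Otherwise, we induct on the number of free nodes. Freeze $o$ at $y$ and integrate the derivative of the log partition function in $y$. This gives

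$$\langle\sigma_o\rangle^\pm=\tanh\frac{b_o+X^\pm}{T},\qquad X^\pm=\frac12\int_{-1}^1\sum_jJ_{oj}\langle\sigma_j\rangle_y^\pm\,dy .$$

The fields $X^\pm$ do not depend on $b_o$, and $-d\le X^-\le X^+\le d$ by FKG. The function $\psi(x)=\mathbb E\tanh((b_o+x)/T)$ has derivative

$$\psi'(x)=\tanh\frac{1+2x}{2T}+\tanh\frac{1-2x}{2T}.$$

This derivative is even and concave on $[-d,d]$, so it lies in $[2\lambda_-,2\lambda_+]$ there. Hence $D_o=\frac12\mathbb E[\psi(X^+)-\psi(X^-)]$ lies between the two values

$$\sum_j2\lambda_\pm J_{oj}\cdot\frac12\int_{-1}^1D_j(y)\,dy,$$

and the induction hypothesis gives the claim. With no frozen nodes, the symmetry of the biases gives $D_o=\mathbb E\langle\sigma_o\rangle^+$. Summing over $o$ proves the last two inequalities.

For the first inequality, let $N_t$ be the total weight of the paths in (3) with $t$ edges. Prepending a node shows that $N_{t+1}\le2dN_t$. So $N_t/(2d)^t$ is non-increasing, and $S_\lambda$ is a non-negative combination of the sums $\sum_{t<m}(2d\lambda)^t$. The geometric series formula gives the stated ratio for each such sum. $\square$

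At $T=1$ and $d=1/2$, the parameters used by Lynn and Lee (2018), the ratio exceeds $0.86$. An optimal seed set for either $\mathcal M$ or $S_{\lambda_+}$ is then within that factor of optimal for the other, on every network. For fixed $d<1/2$, the ratio tends to one as $T\to0$, uniformly in $n$. The recursion in the proof is related to the self-avoiding walk tree of Weitz (2006), which Helmuth et al. (2021) applied to random fields.

Thermal noise with zero biases gives submodularity by the GHS inequality. Uniform biases without thermal noise give it by Theorem 5. Surprisingly, the two together do not.

**Theorem 9.** For every $T>0$, there is a network with $d\le1/2$ and $b_i\sim\mathcal U[-1/2,1/2]$ in which $\mathbb E\langle\sigma_1\rangle$ is not submodular in the seed set.

The proof is in Appendix B. Since $g=\sigma_1$ is an allowed payoff, Theorem 5 extends to no positive temperature.

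## Conclusions

Random thresholds were introduced into cascade models to represent uncertainty about individuals, and they make the spread submodular. We have shown that they have the same effect on the ground state of an Ising network. For uniform biases, the equilibrium and cascade objectives coincide, and the ground state differs in distribution from the hysteretic state only in how the cyclic components of the live-edge graph are colored. Thermal noise destroys exact submodularity for individual nodes, but leaves the total activity comparable to a discounted LT spread.

**Future Work.** Our counterexample concerns a single node. We have not determined whether the *total* activity is submodular for uniform biases when $T>0$. It would also be useful to sharpen Theorem 8 at $d=1/2$, where its ratio degenerates as $T\to0$.

## Appendix A: The Distribution of the Ground State

We prove Theorem 6, allowing isolated nodes. Write $J(A,B)=\sum_{i\in A,\,j\in B}J_{ij}$ and $x(A)=\sum_{i\in A}x_i$.

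Deleting the seeds lowers $d_i$ by $J(i,V)$ and raises $h_i$ by $J(i,V)$, which preserves admissibility. In the coloring, this change turns a pointer into $V$ into an always active root, with the same probability. So we may assume $V=\emptyset$.

The active set at stage $t$ maximizes the supermodular function

$$f_t(A)=(b+h^t)(A)-J(A,A^c),$$

and these sets are almost surely nested. Fix a chain $\emptyset=A_0\subseteq A_1\subseteq\dots\subseteq A_{r+1}=\{1,\dots,n\}$, with layers $C_t=A_{t+1}\setminus A_t$. We compute the probability that $A_1,\dots,A_r$ are the active sets.

**Optimality can be checked layer by layer.** Suppose that, for each $t$, we cannot increase $f_t(A_t)$ by adding a subset of $C_t$ or by removing a subset of $C_{t-1}$. We claim that each $A_t$ then maximizes $f_t$.

For $B\supseteq A_t$ we use downward induction on $t$, the case $t=r$ being immediate. For $t<r$,

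$$\begin{aligned}
f_t(B)-f_t(B\cap A_{t+1})&\le f_t(B\cup A_{t+1})-f_t(A_{t+1})\\
&\le f_{t+1}(B\cup A_{t+1})-f_{t+1}(A_{t+1})\le0,
\end{aligned}$$

while $f_t(B\cap A_{t+1})\le f_t(A_t)$ by assumption. The case $B\subseteq A_t$ is symmetric. For general $B$, supermodularity gives $f_t(B)\le f_t(B\cup A_t)+f_t(B\cap A_t)-f_t(A_t)\le f_t(A_t)$.

**The probability factorizes.** For a set $C$ and non-negative vectors $\alpha$ and $\delta$, define

$$\begin{aligned}
Q_C(\alpha)&=\operatorname{vol}\{y\in\mathbb R_{\ge0}^C:\ y(B)\le\alpha(B)+J(B,C)+J(B,C\setminus B)\ \ \forall B\subseteq C\},\\
W_C(\delta)&=\operatorname{vol}\{x\in\mathbb R^C:\ -J(B,C\setminus B)\le x(B)\le\delta(B)+J(B,C\setminus B)\ \ \forall B\subseteq C\},
\end{aligned}$$

with $Q_\emptyset=W_\emptyset=1$. Put

$$\alpha_i=\Delta_i-d_i+h_i^1,\qquad\beta_i=\Delta_i-d_i-h_i^r,\qquad\delta^t=h^{t+1}-h^t.$$

The optimality conditions for single nodes imply that a node active at some stage $t$ has $b_i\ge-d_i-h_i^t\ge-\Delta_i$. Likewise, a node inactive at some stage has $b_i\le\Delta_i$. The support of the biases therefore adds only the constraints $b_i\le\Delta_i$ on $C_0$ and $b_i\ge-\Delta_i$ on $C_r$. The conditions on each layer are then exactly those of one of the polytopes above:

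- On $C_0$, substitute $y_i=\Delta_i-b_i$ to obtain $Q_{C_0}(\alpha)$.
- On $C_r$, substitute $y_i=\Delta_i+b_i$ to obtain $Q_{C_r}(\beta)$.
- On $C_t$ with $0<t<r$, substitute $x_i=b_i+h_i^{t+1}+J(i,A_t)-J(i,A_{t+1}^c)$ to obtain $W_{C_t}(\delta^t)$.

The probability of the chain is thus

$$\frac{Q_{C_0}(\alpha)\,Q_{C_r}(\beta)\prod_{t=1}^{r-1}W_{C_t}(\delta^t)}{\prod_i2\Delta_i}.\tag{4}$$

**The coloring factorizes in the same way.** Consider all configurations in which each $i\in C$ either points to some $j\in C$, with weight $2J_{ij}$, or is a root, with weight $\alpha_i$. Let $\hat Q_C(\alpha)$ be the sum of the products of these weights, with an extra factor $1/2$ for each cycle. Let $\hat W_C(\delta)$ be the corresponding sum over configurations without cycles, with root weights $\delta_i$.

In the coloring, each component lies within one layer, and a cyclic component lies in $C_0$ or $C_r$ with probability $1/2$ each. So the probability of the chain is (4) with $\hat Q,\hat W$ in place of $Q,W$.

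**Normalization identifies the factors.** We show that $Q_C=\hat Q_C$ and $W_C=\hat W_C$ by induction on $|C|$. By continuity, we may take $\alpha$ and $\delta$ positive.

Apply both formulas to the subnetwork on $C$, with $r=1$, $h^1=0$, and $\Delta_i=J(i,C)+\alpha_i$. Both sets of probabilities sum to one, so

$$\sum_{A\subseteq C}Q_A(\alpha)\,Q_{C\setminus A}(\alpha)=\sum_{A\subseteq C}\hat Q_A(\alpha)\,\hat Q_{C\setminus A}(\alpha).$$

The terms with $\emptyset\ne A\ne C$ agree by induction, leaving $2Q_C(\alpha)=2\hat Q_C(\alpha)$.

Next take $r=2$, $h^2=-h^1=\delta/2$, and $\Delta_i=J(i,C)+\delta_i$. The two sums of probabilities now agree term by term, except possibly for the chain with $C_1=C$. Hence $W_C(\delta)=\hat W_C(\delta)$, which completes the proof. $\square$

We note that these two volume identities can also be derived from known formulas for graphical zonotopes and Minkowski sums of simplices (Postnikov 2009).

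## Appendix B: Failure of Submodularity at Positive Temperature

We prove Theorem 9, measuring couplings and fields in units of $T$. Join nodes 1 and 2 by $N$ internally disjoint paths, each with $\ell\ge1$ internal nodes. Add fields $x$ at node 1 and $y$ at node 2, and let $F(x,y)=\mathbb E\ln Z$, where $Z$ is the partition function. We expand $F_{xxyy}(0,0)$ in powers of the couplings.

A monomial can appear only if its edges connect 1 to 2, since otherwise $F$ splits into a function of $x$ plus a function of $y$. It must also have even degree at every node. Indeed, $Z$ is unchanged when we reverse the signs of one node's total field and all of its couplings, and the biases are symmetric.

The lowest possible degree is therefore $2\ell+2$. It is attained only by the $N$ squared paths and the $\binom N2$ cycles. Setting every coupling to $\varepsilon$ gives

$$F_{xxyy}(0,0)=\Big[Nc_1+\binom N2c_2\Big]\varepsilon^{2\ell+2}+O(\varepsilon^{2\ell+3}),$$

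where $c_1$ and $c_2$ do not depend on $N$.

For fixed biases, the coefficient of a cycle in $\ln Z$ is the joint cumulant of its edge products $\sigma_i\sigma_j$ under independent spins. Let these spins have means $t_i$ and variances $v_i=1-t_i^2$. Each spin appears in only two edges, so we may replace the spins by Gaussians with the same means and variances. With $v=\mathrm{diag}(v_i)$, the Gaussian cumulant generating function is

$$\sum_{k\ge1}\Big[\frac1{2k}\operatorname{tr}\big((vJ)^k\big)+\frac12\,t^{\mathsf T}J(vJ)^{k-1}t\Big].$$

The coefficient of the cycle is therefore $\prod_iv_i+\sum_it_i^2\prod_{j\ne i}v_j$, with indices ranging over the cycle.

Let

$$q(x)=\mathbb E\operatorname{sech}^2(b_i/T+x)=T\Big[\tanh\Big(x+\frac1{2T}\Big)-\tanh\Big(x-\frac1{2T}\Big)\Big].$$

Then $q_0=q(0)$ lies in $(0,1)$, and $q''(0)\ne0$. Averaging the cycle coefficient over the biases and differentiating gives

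$$c_2=q''(0)^2\,q_0^{2\ell-1}\big[2\ell(1-q_0)-q_0\big].$$

Choose $\ell$ so that $c_2>0$, then $N$ large, and then $\varepsilon$ small. This gives $F_{xxyy}(0,0)>0$, with every $d_i<1/4$ in the original units.

The expected activity of node 1 is $m(x,y)=F_x(x,y)$. Since $m(-x,-y)=-m(x,y)$, we have $m_{yy}(0,0)=0$. Hence, for some small $x>0$, we have $m_{yy}(x,y)>0$ for all $y$ near zero.

Finally, produce the field $x$ by attaching a seeded leaf to node 1 with coupling $x$. Attach two more leaves to node 2, each with a small coupling $\eta$, so that $d\le1/2$ still holds. Such a leaf exerts a field $\eta$ if it is seeded. Otherwise, summing it out leaves a field $\zeta\in(-\eta,\eta)$ that depends only on its own bias. The second difference of $\mathbb E\langle\sigma_1\rangle$ with respect to seeding these two leaves is

$$\mathbb E\int_\zeta^\eta\!\int_{\zeta'}^\eta m_{yy}(x,\,y+y')\,dy'\,dy>0,$$

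which violates submodularity. $\square$
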